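\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Sh}{\mathcal{S}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ddt}{\frac{\rm d}{{\rm d}t}}
\newcommand{\dt}{\,{\rm d}t}
\newcommand{\half}{\tfrac12}

\begin{document}

\title[A short convergence proof for the shooting algorithm]{A short convergence proof for the shooting algorithm for control-affine problems\\ with a scalar state constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Aronna, Bonnans and Goh introduced a shooting algorithm for control-affine problems with a bounded scalar control and a first order scalar state constraint. They showed that it converges locally quadratically when a transformed problem is qualified and has a uniformly positive second variation in Goh's variables. We give a short self-contained proof. Like theirs, it needs the transformed problem to have $C^2$ data and the shooting function to have a Lipschitz derivative. Both properties hold when the original data are $C^4$. For such data, uniform positivity can be replaced by strict positivity together with the strengthened generalized Legendre--Clebsch condition. In the regulator example of those authors, these weaker hypotheses hold and uniform positivity fails.
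\end{abstract}

\maketitle

\section{Introduction}

This note concerns the minimization of an endpoint cost over the solutions of
\[
\dot x_t=f_0(x_t)+u_tf_1(x_t),\qquad u_{\min}\le u_t\le u_{\max},
\]
that satisfy
\[
\Phi(x_0,x_T)=0,\qquad g(x_t)\le 0\quad\text{on }[0,T],
\]
where $u$ and $g$ are scalar. When the solution consists of finitely many arcs and the state constraint is of first order, Aronna, Bonnans and Goh \cite{ABG} pass to a transformed problem (TP) that has only endpoint constraints. They reduce its optimality system to a finite dimensional equation $\Sh(\omega)=0$, which they solve by the Gauss--Newton method. Their main result \cite[Theorem 4.5]{ABG} gives local quadratic convergence at a qualified weak minimum of (TP) whose second variation is uniformly positive in Goh's variables.

We give a simpler proof of this result, stated below as Theorem \ref{ThMain}. Two regularity properties are used in \cite{ABG} without being listed as hypotheses: the data of (TP) are $C^2$, and $\Sh'$ is Lipschitz. We make both explicit. The first gives a meaning to the second variation, and without the second the result is false (Remark \ref{RemReg}).

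Shooting for singular arcs goes back to Maurer \cite{Mau}. The proof in \cite{ABG} is an appeal to the convergence theorem of Aronna, Bonnans and Martinon \cite[Sections 4--7]{ABM}, which is the work closest to ours. To show that $\Sh'$ is injective, they introduce an auxiliary linear-quadratic problem in Goh's variables, with an additional state, and derive its optimality system. They then extend Goh's transformation to the costate and check, equation by equation, that it carries the linearized shooting system into that optimality system. The Legendre--Clebsch condition, needed to define $\Sh$, is obtained from the literature. Aronna \cite{Aro} and Aronna and Machado \cite{AM} also use the auxiliary problem in their treatment of partially affine systems.

We need neither the auxiliary problem, nor its optimality system, nor the correspondence between the two systems. An element of the kernel of $\Sh'$ yields variations $Z$ and $\Pi$ of the state and the costate. Integrating $\ddt(\Pi Z)$ shows that the \emph{untransformed} second variation vanishes in this direction. Positivity then forces the state and control variations to be zero, and qualification does the same for the multipliers.

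The ingredients are classical. The pairing $\Pi Z$ comes from Jacobi's theory of conjugate points (see Bliss \cite{Bli}). Second order conditions were related to the shooting Jacobian by Malanowski and Maurer \cite{MM} and by Bonnans and Hermant \cite{BH}, under the strong Legendre--Clebsch condition, which excludes affine problems. The identities in Lemma \ref{LemPos} are due to Goh \cite{Goh} (see also \cite[Lemma 5.5]{AM}), and the localization used there is the usual proof of Legendre's condition. We prove all of these where they are needed. From optimization theory we quote only the Lagrange multiplier rule.

Sections \ref{SecProblem} and \ref{SecShooting} recall the problem and the algorithm. Section \ref{SecSuff} contains the proof. Like \cite{ABM}, it differentiates the singular control, which is possible when $f_0$ and $f_1$ are $C^3$. The Appendix applies the same computation to difference quotients in order to cover $C^2$ vector fields. In Section \ref{SecExample} we show that the argument applies to the regulator example of \cite{ABG}, although uniform positivity fails there.

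\medskip
\noindent{\bf Notations.} States are column vectors and multipliers are row vectors. Time is written as a subscript, a dot denotes the time derivative, and a prime denotes the derivative in the other variables. The Lie bracket is $[f,h]:=f'h-h'f$. We follow the setting of \cite{ABG}, dropping most tildes and correcting a few evident misprints in indices and dimensions.

\section{The problem}\label{SecProblem}

The cost is $\phi(x_0,x_T)$, the state takes values in $\RR^n$, and $f_0,f_1,g,\phi,\Phi$ are of class $C^2$. The reference solution has switching times
\[
0=\hat\tau_0<\hat\tau_1<\dots<\hat\tau_N=T.
\]
Each arc $(\hat\tau_{k-1},\hat\tau_k)$ has one of four types: $B_-$ or $B_+$ (control at its lower or upper bound), $C$ (state constraint active), or $S$ (singular, with no active inequality). Let $\I(B_-)$, $\I(B_+)$, $\I(C)$, $\I(S)$ be the corresponding sets of indices $k$, and let $m:=|\I(S)|$.

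The state constraint is of first order, meaning that $g'f_1\ne0$ along the $C$ arcs. On these arcs the control is therefore given by
\[
\Gamma(x):=-\frac{g'(x)f_0(x)}{g'(x)f_1(x)}.
\]
The second variation used in \cite{ABG} contains $\Gamma''$, so we take $\Gamma$ to be $C^2$ near the $C$ arcs. These assumptions are in force throughout.

\section{Shooting formulation}\label{SecShooting}

\subsection{The transformed problem}

Each arc is rescaled to $[0,1]$ and receives its own state $x^k$. The switching times become constant states. Put $\tau_0:=0$, $\tau_N:=T$, $\Delta_k:=\tau_k-\tau_{k-1}$, and
\[
X:=\big((x^k)_{k=1}^N,(\tau_k)_{k=1}^{N-1}\big),\qquad U:=(u^k)_{k\in\I(S)}\in L^\infty(0,1)^m.
\]
Let $w^k$ stand for $u_{\min}$, $u_{\max}$, $\Gamma(x^k)$ or $u^k$, according as the $k$th arc has type $B_-$, $B_+$, $C$ or $S$. Problem (TP) is to minimize $\phi(x^1_0,x^N_1)$ subject to
\begin{gather}
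\dot x^k=\Delta_k\big(f_0(x^k)+w^kf_1(x^k)\big),\qquad \dot\tau_k=0,\label{state}\\
\tilde\Phi(X_0,X_1):=\Big(\Phi(x^1_0,x^N_1),\ \big(g(x^k_0)\big)_{k\in\I(C)},\ (x^k_1-x^{k+1}_0)_{k<N}\Big)=0.\label{endpoint}
\end{gather}
A \emph{weak minimum} is a local minimum for the uniform norm on $(U,X)$.

We abbreviate \eqref{state} as
\[
\dot X=F(U,X)=F_0(X)+\sum_{k\in\I(S)}u^kF_k(X).
\]
For $k\in\I(S)$, the only nonzero block of $F_k$ is $\Delta_kf_1(x^k)$, in the position of $x^k$. Hence
\begin{equation}\label{commute}
F_j'F_k=0\qquad\text{for distinct } j,k\in\I(S).
\end{equation}

\subsection{Qualification and first order conditions}

Let $(\hat U,\hat X)$ be the reference trajectory of (TP), and set $A:=F_X$ and $B:=F_U$ along it. The linearized state equation is
\begin{equation}\label{lin}
\dot Z=AZ+BV,\qquad V\in L^\infty(0,1)^m,
\end{equation}
and the qualification condition is
\begin{equation}\label{CQ}\tag{CQ}
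(V,Z)\mapsto D\tilde\Phi\,(Z_0,Z_1)\ \text{ is onto, on the solutions of \eqref{lin}.}
\end{equation}
For a costate $P=((p^k),(p^{\tau_k}))$ and a multiplier $\beta=(\Psi,\gamma,\theta)$, split as in \eqref{endpoint}, define
\[
H^k:=p^k\big(f_0(x^k)+w^kf_1(x^k)\big),\qquad H:=PF=\sum_{k=1}^N\Delta_kH^k,\qquad \ell:=\phi+\beta\tilde\Phi .
\]
An \emph{extremal} is a solution $(U,X,P,\beta)$ of \eqref{state}, \eqref{endpoint} and
\begin{gather}
-\dot P=H_X,\label{costate}\\
(-P_0,P_1)=D\ell(X_0,X_1),\qquad H_U=0.\label{first}
\end{gather}

A weak minimum satisfying \eqref{CQ} is part of an extremal. Indeed, by the Lagrange multiplier rule for $C^1$ equality constraints with surjective derivative \cite[Chapter 3]{BS}, there is a $\beta$ such that $D\ell\,(Z_0,Z_1)=0$ for all solutions of \eqref{lin}. If $P$ solves \eqref{costate} with $P_1=D_{X_1}\ell$, this reads $(P_0+D_{X_0}\ell)Z_0+\int_0^1H_UV\dt=0$, which gives \eqref{first}.

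From now on $(\hat U,\hat X,\hat P,\hat\beta)$ is an extremal.

\subsection{The singular controls}

If $k\in\I(S)$ and $f$ is a $C^1$ vector field, then \eqref{state} and \eqref{costate} give
\begin{equation}\label{bracket}
\ddt\, p^kf(x^k)=\Delta_k\,p^k\big([f,f_0]+u^k[f,f_1]\big)(x^k).
\end{equation}
The strengthened generalized Legendre--Clebsch condition is
\begin{equation}\label{LC}\tag{LC}
\hat p^k\big[[f_1,f_0],f_1\big](\hat x^k)<0\quad\text{on }[0,1],\qquad k\in\I(S).
\end{equation}
We assume it in the rest of this section. It will be deduced from uniform positivity in Lemma \ref{LemPos}. Near the reference extremal, \eqref{bracket} shows that $p^k[f_1,f_0](x^k)$ is constant in time exactly when
\begin{equation}\label{feedback}
u^k=-\frac{p^k\big[[f_1,f_0],f_0\big](x^k)}{p^k\big[[f_1,f_0],f_1\big](x^k)}.
\end{equation}

\subsection{The shooting function and the algorithm}

The unknown is
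\[
\omega:=\big((x^k_0),(\tau_k),(p^k_0),\Psi,\gamma\big),
\]
and $\hat\omega$ is its value at the reference extremal. Given $\omega$, integrate \eqref{state}, \eqref{costate}, \eqref{feedback} with $p^{\tau_k}_0:=0$, and set $\theta_k:=p^k_1$. We call the resulting $(U,X,P,\beta)$ the \emph{shot} from $\omega$. With the convention $\gamma_k:=0$ for $k\notin\I(C)$, the shooting function of \cite{ABG} is
\begin{equation}\label{S}
\Sh(\omega):=\begin{pmatrix}
\tilde\Phi(X_0,X_1)\\
p^1_0+D_{x^1_0}\ell\\
\big(p^k_1-p^{k+1}_0-\gamma_{k+1}g'(x^{k+1}_0)\big)_{k<N}\\
p^N_1-D_{x^N_1}\ell\\
(H^k_1-H^{k+1}_0)_{k<N}\\
\big(p^k_0f_1(x^k_0)\big)_{k\in\I(S)}\\
\big(p^k_0[f_1,f_0](x^k_0)\big)_{k\in\I(S)}
\end{pmatrix}.
\end{equation}
It does not involve $p^{\tau_k}$ or $\theta$, which serve only in the proofs.

\begin{lemma}\label{LemShot}
The shot from $\omega$ satisfies \eqref{endpoint} and \eqref{first} up to errors $O(|\Sh(\omega)|)$, uniformly in $t$, with constants depending only on bounds for $U$ and $(\tau_k)$. Along it, $H_U$ is an affine function of $t$. The reference extremal is the shot from $\hat\omega$, and $\Sh(\hat\omega)=0$.
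\end{lemma}

\begin{proof}
Let $s$ be the norm of the last two rows of \eqref{S}. On a singular arc $p^k[f_1,f_0](x^k)$ is a constant of size at most $s$. By \eqref{bracket}, $p^kf_1(x^k)$ is affine in $t$ and is $O(s)$, and $p^kf_0(x^k)$ varies by $O(s)$. So $H_U$ is affine and $O(s)$, and $H^k$ varies by $O(s)$. On the other arcs $H^k$ is constant, since $(x^k,p^k)$ follows the autonomous Hamiltonian $\Delta_kH^k$. Therefore
\begin{equation}\label{ptau}
p^{\tau_k}_1=\int_0^1(H^{k+1}-H^k)\dt=H^{k+1}_0-H^k_1+O(s).
\end{equation}
This bounds the errors in $H_U=0$ and in $p^{\tau_k}_1=0$. The conditions $p^{\tau_k}_0=0$ and $p^k_1=\theta_k$ hold by construction. The remaining conditions in \eqref{endpoint} and \eqref{first} are the first four rows of \eqref{S}.

For the reference extremal, $H_U=0$ and \eqref{bracket} give $s=0$ and \eqref{feedback}. So it is the shot from $\hat\omega$, and the fifth row of $\Sh(\hat\omega)$ vanishes by \eqref{ptau}.
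\end{proof}

The \emph{shooting algorithm} is the Gauss--Newton iteration
\[
\omega^{j+1}:=\omega^j-\Sh'(\omega^j)^\dagger\,\Sh(\omega^j),\qquad J^\dagger:=(J^\top J)^{-1}J^\top .
\]
Its analysis in \cite[Section 3.6]{ABG} rests on the following property:
\begin{equation}\label{L}\tag{L}
\text{near $\hat\omega$, $\Sh$ is well defined and has a Lipschitz derivative.}
\end{equation}
If the data are $C^4$, then \eqref{L} follows from \eqref{LC}, since the differential equation defining the shots and all the expressions in \eqref{S} are $C^2$. The next fact is standard.

\begin{lemma}\label{LemGN}
If \eqref{L} holds and $\Sh'(\hat\omega)$ is injective, the shooting algorithm converges locally quadratically to $\hat\omega$.
\end{lemma}

\begin{proof}
Near $\hat\omega$, the matrix $\Sh'(\omega)^\dagger$ is a bounded left inverse of $\Sh'(\omega)$. Since $\Sh(\hat\omega)=0$,
\[
\omega^{j+1}-\hat\omega=\Sh'(\omega^j)^\dagger\big(\Sh(\hat\omega)-\Sh(\omega^j)-\Sh'(\omega^j)(\hat\omega-\omega^j)\big)=O(|\omega^j-\hat\omega|^2).\qedhere
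\]
\end{proof}

\section{Sufficient condition for convergence}\label{SecSuff}

\subsection{Second order conditions for (TP)}

All coefficients below are evaluated along the reference extremal, and $W:=H_{UX}$. The matrices $B$ and $W$ are Lipschitz in $t$. The \emph{critical cone} $\Cc$ is the space of solutions of \eqref{lin} with $D\tilde\Phi\,(Z_0,Z_1)=0$. The \emph{second variation} $Q$ is given by
\[
2Q(V,Z):=D^2\ell\,(Z_0,Z_1)^2+\int_0^1\big(Z^\top H_{XX}Z+2V^\top WZ\big)\dt .
\]
To state the hypothesis of \cite{ABG}, put
\begin{gather*}
E:=AB-\dot B,\qquad M:=B^\top H_{XX}-\dot W-WA,\\
R:=B^\top H_{XX}B-2WE-\ddt(WB)=MB-WE.
\end{gather*}
Let $\Pc$ be the space of triples $(Y,h,\Xi)$, with $Y\in L^2(0,1)^m$, $h\in\RR^m$ and $\Xi$ of class $H^1$, such that
\[
\dot\Xi=A\Xi+EY,\qquad D\tilde\Phi\,(\Xi_0,\Xi_1+B_1h)=0.
\]
Here $B_1$, like $W_1$ below, is the value at $t=1$. Define
\begin{align*}
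2\Omega(Y,h,\Xi):={}&D^2\ell\,(\Xi_0,\Xi_1+B_1h)^2+h^\top W_1(2\Xi_1+B_1h)\\
&+\int_0^1\big(\Xi^\top H_{XX}\Xi+2Y^\top M\Xi+Y^\top RY\big)\dt .
\end{align*}
The \emph{uniform positivity} condition, which goes back to Dmitruk \cite{Dmi}, requires that for some $c>0$
\begin{equation}\label{POS}\tag{UP}
\Omega(Y,h,\Xi)\ge c\big(|\Xi_0|^2+\|Y\|_2^2+|h|^2\big)\quad\text{on }\Pc .
\end{equation}

\begin{lemma}\label{LemPos}
Condition \eqref{POS} implies that $Q>0$ on $\Cc\setminus\{0\}$ and that \eqref{LC} holds.
\end{lemma}

\begin{proof}
Given $(V,Z)\in\Cc$, set $Y_t:=\int_0^tV_s\,{\rm d}s$ and $\Xi:=Z-BY$. Then $(Y,Y_1,\Xi)\in\Pc$. The matrix $WB$ is diagonal by \eqref{commute}, so the product rule gives
\begin{multline}\label{goh}
Z^\top H_{XX}Z+2V^\top WZ\\
=\Xi^\top H_{XX}\Xi+2Y^\top M\Xi+Y^\top RY+\ddt\big(Y^\top W(2\Xi+BY)\big).
\end{multline}
Integrating, we get
\begin{equation}\label{QOm}
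Q(V,Z)=\Omega(Y,Y_1,\Xi)\ge c\big(|Z_0|^2+\|Y\|_2^2\big).
\end{equation}
The right-hand side is positive unless $(V,Z)=0$.

Now fix $k\in\I(S)$. By \eqref{commute}, $F'F_k-F_k'F=-[F_k,F_0]$ for every $X$ and every fixed value of $U$. The left-hand side is the $k$th column of $E$. The $k$th row of $W$ is $\hat PF_k'$, so by \eqref{costate} the $k$th row of $M$ is
\[
\hat P\big(F''(F_k,\cdot)+F'F_k'-F_k''(F,\cdot)-F_k'F'\big)=-\hat P[F_k,F_0]'.
\]
Since $R=MB-WE$, we obtain the continuous function
\[
R_{kk}=-\hat P\big[[F_k,F_0],F_k\big]=-\hat\Delta_k^3\,\hat p^k\big[[f_1,f_0],f_1\big](\hat x^k).
\]

Let $t_0\in[0,1]$, and let $I\subset[0,1]$ be an interval of length $\delta$ containing $t_0$. Consider the functions $Y$ supported in $I$ whose only nonzero component is the $k$th, and let $\dot\Xi=A\Xi+EY$, $\Xi_0=0$. These functions form an infinite dimensional space, so one of them has $\Xi_1=0$ and $\|Y\|_2=1$. Then $(Y,0,\Xi)\in\Pc$ and $\|\Xi\|_\infty=O(\|Y\|_1)=O(\sqrt\delta)$. As $\delta\to0$,
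\[
c\le\Omega(Y,0,\Xi)\longrightarrow\half R_{kk}(t_0),
\]
which proves \eqref{LC}.
\end{proof}

\subsection{Injectivity of the derivative of the shooting function}

\begin{proposition}\label{PropInj}
Let $f_0$ and $f_1$ be of class $C^3$. Suppose that the reference extremal satisfies \eqref{CQ} and \eqref{LC}, and that $Q>0$ on $\Cc\setminus\{0\}$. Then $\Sh'(\hat\omega)$ is injective.
\end{proposition}

\begin{proof}
\emph{Step 1: linearization.} The differential equation defining the shots is $C^1$, so the shot and $\Sh$ are $C^1$ functions of $\omega$ near $\hat\omega$. Let $\Sh'(\hat\omega)\bar\omega=0$, and let $(V,Z,\Pi,\bar\beta)$ be the derivative at $\eps=0$ of the shot from $\hat\omega+\eps\bar\omega$. This shot satisfies \eqref{state} and \eqref{costate} exactly. By Lemma \ref{LemShot}, it satisfies \eqref{endpoint} and \eqref{first} up to $o(\eps)$. Differentiating these relations, we find that $(V,Z)\in\Cc$ and
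\begin{gather}
-\dot\Pi=\Pi A+Z^\top H_{XX}+V^\top W,\label{J1}\\
(-\Pi_0,\Pi_1)=(Z_0,Z_1)^\top D^2\ell+\bar\beta D\tilde\Phi,\label{J2}\\
L:=\Pi B+Z^\top W^\top=0.\label{J3}
\end{gather}

\emph{Step 2: the state and the control.} Equations \eqref{lin} and \eqref{J1} give
\begin{equation}\label{key}
\ddt(\Pi Z)=LV-\big(Z^\top H_{XX}Z+2V^\top WZ\big).
\end{equation}
By \eqref{J2} and $D\tilde\Phi\,(Z_0,Z_1)=0$, the integral of the left-hand side is $D^2\ell\,(Z_0,Z_1)^2$. Since $L=0$, this says that $Q(V,Z)=0$. Hence $(V,Z)=0$.

\emph{Step 3: the multipliers.} We are left with
\begin{equation}\label{left}
-\dot\Pi=\Pi A,\qquad (-\Pi_0,\Pi_1)=\bar\beta D\tilde\Phi,\qquad \Pi B=0.
\end{equation}
For any solution $(V^*,Z^*)$ of \eqref{lin}, the product $\Pi Z^*$ is then constant, so that $\bar\beta D\tilde\Phi\,(Z^*_0,Z^*_1)=0$. By \eqref{CQ} we have $\bar\beta=0$, and therefore $\Pi_0=0$. Every component of $\bar\omega$ is a component of $(Z_0,\Pi_0,\bar\beta)$, so $\bar\omega=0$.
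\end{proof}

\subsection{The convergence theorem}

\begin{theorem}[{\cite[Theorem 4.5]{ABG}}]\label{ThMain}
In the setting of Section \ref{SecProblem}, let $(\hat U,\hat X)$ be a weak minimum of {\rm(TP)} for which \eqref{CQ} and \eqref{POS} hold. Then \eqref{LC} holds. Under the regularity property \eqref{L}, which is automatic for $C^4$ data, $\Sh'(\hat\omega)$ is injective and the shooting algorithm converges locally quadratically to $\hat\omega$.
\end{theorem}

\begin{proof}
Lemma \ref{LemPos} gives \eqref{LC} and the positivity of $Q$. So $\Sh'(\hat\omega)$ is injective, by Proposition \ref{PropInj} if $f_0,f_1$ are $C^3$, and by the Appendix if they are only $C^2$. Lemma \ref{LemGN} concludes the proof.
\end{proof}

\begin{remark}\label{RemWeak}
For $C^4$ data, Proposition \ref{PropInj} and Lemma \ref{LemGN} give local quadratic convergence at any extremal that satisfies \eqref{CQ}, \eqref{LC} and $Q>0$ on $\Cc\setminus\{0\}$. No uniformity is required.
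\end{remark}

\begin{remark}\label{RemReg}
In \cite{ABG}, property \eqref{L} is presented as a consequence of the $C^2$ regularity of the data. It does not follow from it, and it cannot be omitted. Take $n=1$, $\dot x=u\in[0,1]$, $g\equiv-1$, no endpoint constraints, and
\[
\phi=x_T-x_0+\psi(x_0),\qquad \psi(x):=\half x^2+\tfrac25|x|^{5/2}.
\]
The solution $x\equiv0$ is a single $B_-$ arc, \eqref{CQ} is void, and $\Omega=\half\Xi_0^2$. Here $\Sh(x_0,p_0)=(p_0-1+\psi'(x_0),\,p_0-1)$. One iteration sends $x_0>0$ to $x_0^{3/2}/(2+3\sqrt{x_0})$, so the order of convergence is $3/2$.
\end{remark}

\section{Application to the regulator problem}\label{SecExample}

This section is not needed for Theorem \ref{ThMain}. It shows that Remark \ref{RemWeak} covers a case that the theorem does not. The example of \cite[Section 5]{ABG} is to minimize $x_{3,5}+\half x_{1,5}^2$, with $T=5$, subject to
\begin{gather*}
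\dot x_1=x_2,\qquad \dot x_2=u,\qquad \dot x_3=\half(x_1^2+x_2^2),\\
x_0=(0,1,0)^\top,\qquad |u|\le1,\qquad x_2\ge-0.2 .
\end{gather*}
We write all the functions of (TP) in the original time $t\in[0,5]$ and omit the hats.

\subsection{The extremal}

The structure is $B_-CS$, with $\Gamma\equiv0$. The control is $-1$ on $(0,1.2)$ and $0$ on $(1.2,2.6)$, and
\[
u=x_1=-x_2=0.2\,e^{2.6-t}\quad\text{on }(2.6,5).
\]
The costate satisfies $p_3=1$, $\dot p_1=-x_1$ and $\dot p_2=-\nu$, where $\nu:=p_1+x_2$. On the singular arc, $p_1=x_1$ and $p_2=\nu=0$. The only jump is that of $p_2$ at $t=1.2$, where the multiplier $\gamma_2$ is chosen so that the left limit of $p_2$ is zero. The functions $H^k$ then agree at both junctions, and we have an extremal of (TP).

Condition \eqref{LC} holds because $p[[f_1,f_0],f_1]=-p_3=-1$. Condition \eqref{CQ} holds because the initial states of the arcs adjust the initial and continuity constraints, while $\tau_1$ adjusts the entry constraint.

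\subsection{The second variation}

Consider a critical direction, with variations $z$, $v$, $\bar\tau_1$, $\bar\tau_2$ of the state, the control and the switching times. Set $v:=0$ outside the singular arc. Let $\alpha$ be the piecewise affine function with values $0,\bar\tau_1,\bar\tau_2,0$ at $t=0,\,1.2,\,2.6,\,5$. Then $z$ is continuous, $z_0=0$, and
\begin{gather*}
\dot z_1=z_2+\dot\alpha x_2,\qquad \dot z_2=v+\dot\alpha u,\\
2Q=z_{1,5}^2+\int_0^5\big(z_1^2+z_2^2+2\dot\alpha(x_1z_1+\nu z_2)\big)\dt .
\end{gather*}
The linearized entry constraint reads $\bar\tau_1=0$, so $\alpha$ and $z$ vanish on $[0,1.2]$.

Put $e_1:=z_1-\alpha x_2$ and $e_2:=z_2-\alpha u$, so that $\dot e_1=e_2$. On $(1.2,5)$ we have $\nu\dot z_2=0$, $\dot\nu=u-x_1$ and $x_1u=u^2$. The integrand therefore equals
\[
e_1^2+e_2^2+\ddt\big(2\alpha(x_1z_1+\nu z_2)-\alpha^2x_1x_2\big).
\]
The function being differentiated is Lipschitz and vanishes at $t=1.2$ and at $t=5$. Hence
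\[
2Q=e_{1,5}^2+\int_0^5(e_1^2+e_2^2)\dt .
\]

If $Q=0$, then $z_2=\alpha u$ almost everywhere. Since $z_2$ is continuous and $u$ jumps at $t=2.6$, this forces $\bar\tau_2=0$, and then $\alpha$, $z$ and $v$ all vanish. Thus $Q>0$ on $\Cc\setminus\{0\}$. By Remark \ref{RemWeak}, \emph{the algorithm converges locally quadratically}.

On the other hand, take $\bar\tau_1=0$ and $\bar\tau_2=1$, and for $j\ge1$ choose $v$ so that
\[
z_2=\alpha u\,\min\{1,\,j(t-2.6)\}\quad\text{on }(2.6,5).
\]
These directions are critical. As $j\to\infty$, we have $e_2\to0$ in $L^2$ and $e_1\to0$ uniformly. So $Q\to0$ while $|Z_0|\ge|\bar\tau_2|=1$, and \eqref{QOm} shows that \emph{condition \eqref{POS} fails}. This does not conflict with the coercivity verified in \cite[Section 5]{ABG}, which concerns the original problem and not (TP).

\section{Conclusion}

The injectivity behind the convergence theorem of \cite{ABG} comes from the identity \eqref{key}, written in the original variables. For $C^4$ data, uniform positivity in Goh's variables serves only to supply the Legendre--Clebsch condition and the strict positivity of the second variation. The regulator problem shows that these two properties can hold when uniform positivity does not.

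\appendix
\section{Vector fields of class $C^2$}

If $f_0$ and $f_1$ are only $C^2$, the feedback \eqref{feedback} is merely continuous, and the derivative $V$ used in Proposition \ref{PropInj} may not exist. We show that $\Sh'(\hat\omega)$ is still injective under the hypotheses of Theorem \ref{ThMain}, including \eqref{L}.

Put $\Lambda:=(X,P)$ and write \eqref{state}, \eqref{costate} as $\dot\Lambda=G_0(\Lambda)+G(\Lambda)U$. Let
\[
\sigma(\Lambda):=\big(p^k[f_1,f_0](x^k)\big)_{k\in\I(S)},\qquad b_t:=G(\hat\Lambda_t).
\]
The maps $G_0$, $G$, $\sigma$ are $C^1$, and $b$ is Lipschitz. By \eqref{bracket} and \eqref{LC}, the diagonal matrix $\sigma'(\hat\Lambda_t)b_t$ is invertible for all $t$.

Suppose that $\Sh'(\hat\omega)\bar\omega=0$, and let $(U^\eps,\Lambda^\eps,\beta^\eps)$ be the shot from $\hat\omega+\eps\bar\omega$. Now let $V$, $\zeta=(Z,\Pi)$ and $\bar\beta$ denote the difference quotients
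\[
(U^\eps-\hat U)/\eps,\qquad(\Lambda^\eps-\hat\Lambda)/\eps,\qquad(\beta^\eps-\hat\beta)/\eps .
\]
Set $Y_t:=\int_0^tV_s\,{\rm d}s$, $\Xi:=Z-BY$ and $\eta:=\zeta-bY$.

\smallskip
\emph{Bounds.} As long as $\Lambda^\eps$ stays in a fixed thin tube around $\hat\Lambda$, the control $U^\eps$ is bounded. Also $\sigma(\Lambda^\eps)$ is constant in time and equals the last row of $\Sh(\hat\omega+\eps\bar\omega)$, which is $o(\eps)$. The mean value formula gives
\[
\dot\zeta=K^\eps\zeta+bV,\qquad \Sigma^\eps\zeta=o(1),
\]
where $K^\eps_t$ and $\Sigma^\eps_t$ are the averages of $D_\Lambda(G_0+GU^\eps_t)$ and of $\sigma'$ over the segment $[\hat\Lambda_t,\Lambda^\eps_t]$. These matrices are bounded, and $\Sigma^\eps b$ has a bounded inverse if the tube is thin enough. Thus
\begin{equation}\label{eta}
\dot\eta=K^\eps(\eta+bY)-\dot bY,\qquad Y=-(\Sigma^\eps b)^{-1}\Sigma^\eps\eta+o(1).
\end{equation}
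Since $\eta_0$ does not depend on $\eps$, Gronwall's lemma bounds $\eta$, $\dot\eta$, $Y$ and $\zeta$ independently of $\eps$. In particular $\Lambda^\eps-\hat\Lambda=O(\eps)$, so for small $\eps$ the tube is never left.

By continuity of the feedback, $\eps V\to0$ uniformly. Hence $K^\eps$ and $\Sigma^\eps$ converge uniformly to their values along the reference extremal. By the Arzel\`a--Ascoli theorem and \eqref{eta}, the functions $\eta$, $Y$ and $\zeta$ converge uniformly along some sequence $\eps\to0$. The vector $\bar\beta$ converges too, since it consists of components of $\bar\omega$ and of $\Pi_1$.

\smallskip
\emph{Passage to the limit.} By the above and Lemma \ref{LemShot}, the relations \eqref{lin}, \eqref{J1}--\eqref{J3} and $D\tilde\Phi\,(Z_0,Z_1)=0$ hold up to uniform errors $o(1)$. Since $H_U$ is a $C^2$ function of $\Lambda$, we have more precisely
\[
L=H_U(\Lambda^\eps)/\eps+O(\eps).
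\]
By Lemma \ref{LemShot}, the first term is affine in $t$ with coefficients $o(1)$. Integrating it by parts against $V=\dot Y$, and using $\eps V\to0$ for the second term, we get $\int_0^1LV\dt=o(1)$.

In \eqref{key} and \eqref{goh}, the errors in the differential equations are multiplied only by the bounded functions $Z$, $\Pi$ and $Y^\top W$. Integrating these two identities therefore gives
\[
Q(V,Z)=o(1),\qquad \Omega(Y,Y_1,\Xi)=Q(V,Z)+o(1).
\]
So the limit of $(Y,Y_1,\Xi)$ belongs to $\Pc$, and $\Omega$ vanishes there. By \eqref{POS}, the limits of $Y$, $\Xi$ and $Z$ are zero. Passing to the limit in \eqref{J2}, \eqref{J3} and the integrated form of \eqref{eta}, we see that the limit of $(\Pi,\bar\beta)$ satisfies \eqref{left}. Step 3 of the proof of Proposition \ref{PropInj} now gives $\bar\omega=0$. \qed

\end{document}
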